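\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\MEA}{\mathsf{MEA}}
\newcommand{\VSP}{\mathsf{VSP}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}

\title{Private learning implies quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Quek and Smolin connected private learning of quantum states to one-way communication, stability and the classical capacity of a channel. We show that these questions are tied to quantum error correction. Our learners see $m$ measurements, labelled by their approximate acceptance probabilities on an unknown $k$-qubit state. They keep a hypothesis in $n$ noisy qubits and an arbitrarily large classical register, and must later imitate one fresh measurement to constant accuracy. We prove that if the classical register is $(1,10^{-5}/m)$-differentially private, then the noisy qubits can carry $k$ EPR pairs with fidelity $\Omega((m+n)^{-4})$. A converse holds up to polynomial factors.

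For a memory made of independent identical cells, the quantum capacity $Q$ of a cell is an exact threshold. At this privacy level, with $k/r$ cells, $O(k^2)$ examples suffice if $r<Q$ and $2^{\Omega(k)}$ are necessary if $r>Q$. The privacy parameter $\delta$ cannot be made negligible: privacy of the whole hypothesis requires $\Omega(\min\{2^k,1/\delta\}^{1/6})$ examples with any memory. The same capacity threshold governs one-way protocols for the vector-in-subspace problem. For that problem, unlimited entanglement with positive partial transpose saves at most a constant factor of classical communication, and the exponential quantum advantage can be superactivated.
\end{abstract}

\section{Introduction}

Predicting the behaviour of a quantum state takes far less data than describing it. Aaronson~\cite{Aar} showed that $O(k)$ labelled measurements suffice to predict most future measurements on a $k$-qubit state. Arunachalam, Quek and Smolin~\cite{AQS} placed this fact in a chain of implications, leading from pure differentially private learning through one-way communication to online learning and \emph{quantum stability}. They also connected the chain to Shannon theory, by bounding the sequential fat-shattering dimension of the outputs of a channel in terms of its classical capacity.

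Their chain does not return to privacy, and they exhibited an obstacle to the natural way of closing it. Their capacity bound also does not distinguish qubits from bits, since both have classical capacity one. Yet the difference is exponential in one-way communication: a message that predicts arbitrary measurements on a $k$-qubit state can consist of $k$ qubits, but needs $\Theta(2^{k/2})$ bits~\cite{Raz,GKKRW,GS}. In this paper we address both points by asking what physical system the hypothesis is stored in.

\subsection{Background: Models of interest}
Formal definitions appear in Section~\ref{sec:prelim}.

\medskip\noindent\textbf{Learning with a noisy memory.}
A learner receives $m$ classical examples, each a two-outcome measurement $E$ with an approximation of $\Tr(E\rho)$. It writes a classical string of any length, and prepares any state it likes at the input of a noisy channel. Later a predictor receives the string, the channel output and a fresh $E$. It must output $1$ with probability close to $\Tr(E\rho)$, on average. Ordinary PAC learning is the case with no channel.

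\medskip\noindent\textbf{Differential privacy.}
We call a learner \emph{weakly private} if its classical string is $(1,10^{-5}/m)$-differentially private. We call it \emph{fully private} if the string and the quantum state together are. Our main lower bounds assume only the former, and our learners achieve the latter.

\medskip\noindent\textbf{Communication complexity.}
In the vector-in-subspace problem $\VSP_k$, Alice knows a $k$-qubit pure state and Bob knows a projector. Bob must decide whether its expectation is at least $2/3$ or at most $1/3$. This is the canonical problem for one-way quantum communication.

\medskip\noindent\textbf{Error correction.}
We write $F_k$ for the best fidelity with which a memory can carry halves of $k$ EPR pairs. The quantum capacity $Q$ is the largest number of pairs per channel use for which this fidelity tends to one.

\medskip
A quantum code is a linear map that protects an unknown state. A learner has much more freedom. Its input and the final answer are classical, and it may apply any nonlinear encoding to the state that it has in mind.
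\begin{center}
\emph{Can this freedom replace error correction?}
\end{center}

\subsection{Overview of main results}
We show that, up to polynomial factors, it cannot.

\begin{result}[Theorems~\ref{thm:private}, \ref{thm:comm} and~\ref{thm:upper}]
If a memory with $n$ input qubits supports a weakly private learner for $k$-qubit states with $m$ examples, then $F_k=\Omega((m+n)^{-4})$. If it supports a one-way protocol for $\VSP_k$, then $F_k=\Omega(n^{-2})$. Conversely, $O(F_k^{-2})$ copies of a channel support a fully private learner with $O(k^2F_k^{-2})$ examples.
\end{result}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,thick,b/.style={draw,rounded corners,align=center,font=\footnotesize\sffamily,minimum height=2.6em,text width=6.5em}]
\node[b] (p) at (0,0) {Private\\learning};
\node[b] (s) at (4.5,0) {Stability};
\node[b] (c) at (9,0) {One-way\\communication};
\node[b] (q) at (4.5,-2) {Error\\correction};
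\draw (p)--node[above,font=\scriptsize]{Thm~\ref{thm:private}}(s);
\draw (c)--node[above,font=\scriptsize]{Thm~\ref{thm:comm}}(s);
\draw (s)--node[right,font=\scriptsize]{Thm~\ref{thm:code}}(q);
\draw (q)--node[below left,font=\scriptsize]{Thm~\ref{thm:upper}}(p);
\draw (q)--node[below right,font=\scriptsize]{Thm~\ref{thm:upper}}(c);
\end{tikzpicture}
\caption{Implications for the class of all $k$-qubit states and an arbitrary channel. Every arrow has polynomial overhead in the number of examples, the memory size and $1/F_k$. The two arrows leaving error correction use several copies of the channel.}
\label{fig:main}
\end{figure}

For independent noise the polynomial losses do not affect the rate.

\begin{result}[Theorem~\ref{thm:capacity}]
Let the memory consist of $\lceil k/r\rceil$ uses of a fixed channel $\N$, and let $k$ be large. If $r<Q(\N)$, there is a fully private learner with $O(k^2)$ examples. If $r>Q(\N)$, every weakly private learner needs $2^{\Omega(k)}$ examples.
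\end{result}

All our results are information-theoretic. Our private learners have inverse-polynomial $\delta$, and Theorem~\ref{thm:delta} shows that this is necessary for polynomial sample complexity when the whole hypothesis is private.

\paragraph{Conceptual contribution.}
The central observation is that \emph{the derivative of a stable learner is a quantum code}. We differentiate the square root of the hypothesis with respect to the $2^k$ amplitudes of the target. The partial derivatives, taken at a suitable target, are the codewords. Thus stability turns an arbitrary nonlinear encoding into a linear one.

\subsection{Proof techniques and further contributions}

\paragraph{1. Stability implies error correction.}
We use a Gaussian target $g$, and measurements that project onto random subspaces containing noisy copies of $g$. The hypothesis, averaged over the targets compatible with a subspace, must depend noticeably on that subspace. Pisier's inequality~\cite{Pis} converts this into a lower bound on a random directional derivative. Integration by parts splits the derivative into two terms. One contains second derivatives of the learner and is exponentially small. The other is a completely positive map applied to a random matrix. That map must therefore preserve random matrices, and the decoder of Petz and Barnum--Knill~\cite{BK} recovers entanglement from it.

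\paragraph{2. Privacy and communication imply stability.}
We stabilize the private classical string by subsampling, as in the conversions from privacy to replicability~\cite{BGH,KKMV}. We stabilize the quantum part by replacing it with a maximum-entropy state that serves the predictor almost equally well. That regularization gives stability is an idea of Bousquet and Elisseeff~\cite{BE}.

\paragraph{3. Error correction implies privacy.}
The same maximum-entropy algorithm, run on $k$ qubits, outputs a private quantum state. It remains to protect this state from the noise.

\paragraph{Comparison to prior work.}
The stability of~\cite{AQS} asks that a classically described output fall in a fixed ball. We ask the same of the density matrix of the physical hypothesis. Quantum hypotheses were studied by Gavinsky~\cite{Gav}, without privacy or noise. For classical messages, our communication bound recovers the $\Omega(2^{k/2})$ bound of~\cite{GKKRW} (see~\cite{GS}) by a different argument. Winter~\cite{Win04} suggested that letting the sender know the state should not increase quantum capacities. Theorem~\ref{thm:capacity} confirms this for state transmission, even when the receiver has only one binary question to answer.

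To pass from small fidelity to capacity we need the exponential strong converse, proved recently by Cheng and Tomamichel~\cite{CT} and by Beigi and Tomamichel~\cite{BT}. We include a short version of the latter argument, because we also need a sharper form of it for very noisy channels.

\subsection{Further applications}

\textbf{\emph{1}. Memories of zero capacity.}
For erasure or depolarizing noise strictly past the point where $Q$ vanishes, the number of cells plus examples of a weakly private learner is $2^{\Omega(\sqrt k)}$. For erasure noise this is tight at every survival probability in $(0,1/2)$ (Theorem~\ref{thm:zero}). Such memories are therefore superpolynomially better than classical ones, and superpolynomially worse than those of positive capacity.

\textbf{\emph{2}. Entanglement in communication.}
States with positive partial transpose (PPT) can violate Bell inequalities~\cite{VB}. Nevertheless, $\VSP_k$ needs $\Omega(2^{k/2})$ bits of one-way communication however many such states are shared. Also, $k$ EPR pairs reduce the cost to $2k$ bits, while $(1-\gamma)k$ pairs leave it at $\Omega(2^{\gamma k/2})$ (Theorem~\ref{thm:ppt}). Arunachalam and Girish~\cite{AG} proved trade-offs of this kind in several models, with the entanglement reduced by a logarithmic or larger factor.

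\textbf{\emph{3}. Superactivation.}
Using the channels of Smith and Yard~\cite{SY}, we obtain two kinds of cells that each force superpolynomial cost, although $O(k)$ cells of both kinds suffice (Corollary~\ref{cor:super}).

\paragraph{Open questions.}
\begin{enumerate}
\item Our lower bounds concern all $k$-qubit states and $\VSP_k$. Can a zero-capacity channel give an exponential advantage for some other one-way problem?
\item For strong depolarizing noise, is the true cost $2^{\Theta(\sqrt k)}$ or $2^{\Theta(k)}$?
\item Does PPT entanglement help for $\VSP_k$ when two-way communication is allowed?
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $d=2^k$, quantum systems are finite-dimensional, maps are measurable and logarithms are binary. An \emph{effect} is an operator $0\preceq E\preceq I$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for operator and Euclidean norms, and $H$ for von Neumann entropy. Relative entropy satisfies
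\begin{equation}\label{eq:pinsker}
D(\rho\|\sigma)\ge\max\big\{\tfrac12\|\rho-\sigma\|_1^2,\ \|\sqrt\rho-\sqrt\sigma\|_2^2\big\}.
\end{equation}
We use two standard facts about a Hilbert-space-valued random variable $Z$. \emph{Bessel's inequality} says that $\sum_a\|\E f_aZ\|^2\le\E\|Z\|^2$ for orthonormal scalar variables $f_a$. The \emph{Efron--Stein inequality} gives $\E\|Z-\E Z\|^2\le\frac12\sum_ic_i^2$ when $Z$ is a function of independent variables and changing the $i$th moves $Z$ by at most $c_i$.

We fix an accuracy $\alpha\in(0,1/10]$. Implicit constants may depend on $\alpha$. In Section~\ref{sec:app} they may also depend on a fixed channel and rate.

\subsection{Learning models of interest}

\begin{definition}[Memory]
A memory $\M$ consists of a channel $\N:AC\to B$ and a state $\omega$ on $C$. Its size is $n=\max\{1,\log\dim A\}$. A state $\xi$ on $AC$ is \emph{admissible} if $\Tr_A\xi=\omega$.
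\end{definition}

A plain channel is the case of trivial $C$. The system $C$ lets us include a state on $A_0B_0$ shared in advance by learner and predictor. In that case $C$ consists of $B_0$ and a purifying system, which $\N$ discards. By Uhlmann's theorem, the admissible states are then exactly those produced by channels from $A_0$ to $A$.

A \emph{hypothesis} is a state $\Xi=\sum_yp(y)\kb yy\otimes\xi_y$, where each $\xi_y$ is admissible and $y$ ranges over a finite set of arbitrary size. A \emph{predictor} is a family of effects $\beta(y,E)$ on $B$, indexed by $y$ and by $k$-qubit effects $E$. Its acceptance probability is
\[
h_\Xi(E)=\sum_yp(y)\Tr\big(\beta(y,E)\N(\xi_y)\big).
\]
We let $\N$ act as the identity on the classical register.

\begin{definition}[Learner]
A learner with $m$ examples is a map $S\mapsto\Xi_S$ from $m$-tuples of labelled effects to hypotheses, together with a predictor, satisfying the following. For every $k$-qubit state $\rho$, every distribution $\mathcal D$ on effects and every feedback function $\widehat c$ with $|\widehat c(E)-\Tr(E\rho)|\le\alpha/5$,
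\[
\E\,|h_{\Xi_S}(E)-\Tr(E\rho)|\le\alpha ,
\]
where $S=(E_i,\widehat c(E_i))_{i\le m}$ and $E,E_1,\dots,E_m\sim\mathcal D$ are independent.
\end{definition}

The imprecise feedback follows~\cite{AQS}. The learner's coins are absorbed into $\Xi_S$. A predictor that outputs numerical estimates can accept with the estimated probability, so our lower bounds cover such predictors too.

\begin{definition}[Privacy]
A map $S\mapsto\Xi_S$ to states is $(\eps,\delta)$-private if $\Tr(P\Xi_S)\le e^\eps\Tr(P\Xi_{S'})+\delta$ for every effect $P$ and all $S,S'$ differing in one example. A learner is \emph{fully private} if $\Xi_S$ is $(1,10^{-5}/m)$-private. It is \emph{weakly private} if this holds for the classical marginal $p_S$.
\end{definition}

\subsection{Other tools of interest}

\subsubsection{Communication complexity}
A protocol for $\VSP_k$ through $\M$ assigns an admissible state $\xi_\phi$ to each unit vector $\phi\in\mathbb R^d$, and an effect $\beta(E)$ to each projector $E$. The probability $\Tr(\beta(E)\N(\xi_\phi))$ must be at least $5/8$ if $\langle\phi|E|\phi\rangle\ge2/3$, and at most $3/8$ if $\langle\phi|E|\phi\rangle\le1/3$. There is no free classical register here: all bits sent count towards the size of $\M$.

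\subsubsection{Error correction}
Let $|\Phi\rangle=d^{-1/2}\sum_a|a\rangle_R|a\rangle_{R'}$. Define
\[
F_k(\M)=\sup\sum_y\langle\Phi|(\id_R\otimes\Rec_y\N)(\Omega_y)|\Phi\rangle .
\]
The supremum is over channels $\Rec_y:B\to R'$ and finite families of operators $\Omega_y\succeq0$ on $RAC$ with $\sum_y\Tr_{RA}\Omega_y=\omega$. It is enough to have $\preceq\omega$, since completing the family adds a nonnegative term. A product state shows that $F_k\ge1/d$.

The label $y$ represents free forward classical communication. Hence adding classical bits or shared randomness to a memory does not change $F_k$. For a plain channel, convexity shows that one label and a pure $\Omega$ attain the supremum.

We use the quantum capacity theorem in the following form~\cite{Dev,KW}. Every rate below $Q(\N)$ is achieved by codes with vanishing diamond-norm error. Also, for every input state on $RA^n$, the output of $\N^{\otimes n}$ satisfies $-H(R|B^n)\le nQ(\N)$.

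\subsubsection{Stability of algorithms}
We need stability only on one family of distributions. Let $d\ge4$ and $g\sim N(0,I_d)$. The target state is $\hat g=g/\|g\|$. An \emph{observation} is a vector $w=g+\eta$ with fresh $\eta\sim N(0,I_d)$. Let $\mu_g$ be the law of the projector onto a uniformly random $d/2$-dimensional subspace of $\mathbb R^d$ containing a fresh observation. For $\Pi\sim\mu_g$,
\begin{equation}\label{eq:conc}
\E\big(\langle\hat g|\Pi|\hat g\rangle-\tfrac34\big)^2=O(1/d).
\end{equation}
Indeed, $\langle\hat g|\Pi|\hat g\rangle=c+(1-c)b$, where $c$ is the squared cosine between $g$ and $w$, and $b\sim\mathrm{Beta}(\frac{d-2}4,\frac d4)$. Both $c$ and $b$ are within $O(d^{-1/2})$ of $1/2$ in $L^2$.

\begin{definition}[Stability]
A \emph{$T$-stable learner} is a predictor together with a random hypothesis $\Xi$, computed from $T$ observations $w_i=g+\eta_i$ and an independent seed, such that
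\[
\E\big[h_\Xi(\Pi)-h_\Xi(I-\Pi)\big]\ge\tfrac15
\qquad\text{and}\qquad
\E\big\|\sqrt\Xi-\Psi(g)\big\|_2^2\le2^{-10}.
\]
Here $\Pi\sim\mu_g$ is fresh, $\Psi(g)=\E[\sqrt\Xi\mid g]$, and the expectations include $g$. We call these two quantities the \emph{advantage} and the \emph{variance}.
\end{definition}

We write $\Delta(y,\Pi)=\beta(y,\Pi)-\beta(y,I-\Pi)$ and $\Delta(\Pi)=\sum_y\kb yy\otimes\Delta(y,\Pi)$. Then $\|\Delta(\Pi)\|\le1$, and the advantage equals $\E\Tr(\Delta(\Pi)\N(\Xi))$.

\section{Maximum-entropy algorithm and its guarantees}

\begin{lemma}\label{lem:opt}
Let $\mathcal K$ be convex, let $x\mapsto\xi_x$ be an affine map from $\mathcal K$ to states, and let $f$ be concave. If $x$ maximizes $\Gamma(x)=f(x)+H(\xi_x)$, then $\Gamma(x)-\Gamma(x')\ge D(\xi_{x'}\|\xi_x)$ for all $x'\in\mathcal K$.
\end{lemma}
\begin{proof}
For $x_s=(1-s)x+sx'$ we have
\[
H(\xi_{x_s})=(1-s)\big[H(\xi_x)+D(\xi_x\|\xi_{x_s})\big]+s\big[H(\xi_{x'})+D(\xi_{x'}\|\xi_{x_s})\big].
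\]
Hence $\Gamma(x)\ge\Gamma(x_s)\ge(1-s)\Gamma(x)+s\Gamma(x')+sD(\xi_{x'}\|\xi_{x_s})$. Rearrange, divide by $s$ and let $s\to0$, using lower semicontinuity of relative entropy.
\end{proof}

Fix a memory of size $n$. Let $\ell(\xi,x)$ be a bounded loss that is convex and $1$-Lipschitz in $\xi$ for the trace norm. On examples $S=(x_1,\dots,x_t)$, the \emph{maximum-entropy algorithm} $\MEA_\lambda$ outputs the admissible state
\[
\gamma_S=\operatorname*{arg\,max}_\xi\Big\{H(\xi)-\frac\lambda t\sum_{i=1}^t\ell(\xi,x_i)\Big\}.
\]

\begin{lemma}\label{lem:mea}
If $S,S'$ differ in one example, then $D(\gamma_S\|\gamma_{S'})\le(2\lambda/t)^2$. For i.i.d.\ examples $x,x_1,\dots,x_t$,
\[
\E\,\ell(\gamma_S,x)\le\min_\xi\E\,\ell(\xi,x)+2n/\lambda+2\lambda/t .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:opt} to both objectives and add. With~\eqref{eq:pinsker} this gives
\[
\|\gamma_S-\gamma_{S'}\|_1^2\le D(\gamma_S\|\gamma_{S'})+D(\gamma_{S'}\|\gamma_S)\le\frac{2\lambda}t\|\gamma_S-\gamma_{S'}\|_1 .
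\]
So $\|\gamma_S-\gamma_{S'}\|_1\le2\lambda/t$, and the first claim follows.

By subadditivity and the Araki--Lieb inequality, every admissible state has entropy within $n$ of $H(\omega)$. The empirical loss of $\gamma_S$ therefore exceeds that of any $\xi$ by at most $2n/\lambda$. Exchanging $x_i$ with $x$ shows that the expected true and empirical losses of $\gamma_S$ differ by at most $2\lambda/t$.
\end{proof}

\section{Stability implies error correction}\label{sec:code}

This section proves the main step of the paper. It places no restriction on the size of the memory.

\begin{theorem}\label{thm:code}
If $\M$ supports a $T$-stable learner, then $F_k(\M)\ge(230\,T)^{-2}$.
\end{theorem}

\subsection{Derivatives of a stable learner}
The matrix $\Psi(g)$ is positive, block diagonal in $y$, and satisfies $\|\Psi(g)\|_2\le1$. We write $\partial_a$ for $\partial/\partial g_a$.

\begin{lemma}\label{lem:deriv}
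The function $\Psi$ is smooth, and at every $g$,
\[
\sum_a(\partial_a\Psi)^2\preceq T\,\E[\Xi\mid g],\qquad
\sum_{a,b}\|\partial_a\partial_b\Psi\|_2^2\le2T^2 .
\]
\end{lemma}
\begin{proof}
Let $\zeta=T^{-1/2}\sum_i\eta_i$, which is standard Gaussian. Differentiating the density of the observations gives
\begin{equation}\label{eq:score}
\partial_a\Psi=\sqrt T\,\E[\zeta_a\sqrt\Xi\mid g],\qquad
\partial_a\partial_b\Psi=T\,\E[(\zeta_a\zeta_b-\mathbf 1_{a=b})\sqrt\Xi\mid g].
\end{equation}
For the first bound, apply Bessel's inequality to $\sqrt\Xi\,v$ for each fixed vector $v$, with the family $(\zeta_a)$. For the second, apply it to $\sqrt\Xi$ with the orthonormal family consisting of $\zeta_a\zeta_b$ for $a<b$ and $(\zeta_a^2-1)/\sqrt2$.
\end{proof}

\subsection{Linearization}
We now generate $(g,\Pi)$ with the subspace first. Let $M,M'$ be $d\times\frac d2$ standard Gaussian matrices, let $u$ be a uniform unit vector in $\mathbb R^{d/2}$, and let $\eta'\sim N(0,I_d)$, all independent. Put
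\[
g=(Mu+\eta')/\sqrt2,\qquad w=\sqrt2\,Mu,
\]
and let $\Pi_M$ project onto the column space of $M$. The vectors $g$ and $w-g$ are independent standard Gaussians. Given $g$ and $w$, the column space is uniform among subspaces of dimension $d/2$ containing $w$. So $\Pi_M\sim\mu_g$ given $g$.

Define
\[
X=\frac{M'(I-uu^{\mathsf T})M^{\mathsf T}}{d-2},\qquad
G=\sum_{a,b}X_{ab}\,\partial_a\Psi(g)\,\partial_b\Psi(g),\qquad
\nu=\frac{\|M\|^2}{(d-2)^2}.
\]
Given $M,u,\eta'$, the rows of $X$ are independent centred Gaussians with covariance at most $\nu I$. Thus, for matrices $Z_{ab}$ that do not depend on $M'$,
\begin{equation}\label{eq:X}
\E_{M'}\Big\|\sum_{a,b}X_{ab}Z_{ab}\Big\|_2^2\le\nu\sum_{a,b}\|Z_{ab}\|_2^2,
\qquad\text{and}\qquad \E\nu\le\frac{16}d .
\end{equation}
The last bound uses the standard estimate $\E\|M\|^2\le(\sqrt d+\sqrt{d/2})^2+1\le4d$.

\begin{lemma}[Key lemma]\label{lem:key}
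Every $T$-stable learner satisfies $\E\|\N(G)\|_1\ge\frac1{23}-\frac{6T}{\sqrt d}$.
\end{lemma}
\begin{proof}
Since $\Xi-\Psi^2=\sqrt\Xi(\sqrt\Xi-\Psi)+(\sqrt\Xi-\Psi)\Psi$, the variance bound gives $\E\|\Xi-\Psi(g)^2\|_1\le1/16$. Put
\[
\sigma(M)=\E_{u,\eta'}\,\N\big(\Psi(g)^2\big).
\]
Then $\E\Tr(\Delta(\Pi_M)\sigma(M))\ge\frac15-\frac1{16}=\frac{11}{80}$. The projectors $\Pi_M$ and $I-\Pi_M$ have the same law, so $\E\Tr(\Delta(\Pi_M)\sigma(M'))=0$. Therefore
\begin{equation}\label{eq:pisier}
\frac{11}{80}\le\E\|\sigma(M)-\sigma(M')\|_1\le\frac\pi2\,\E\|\mathrm d\sigma(M)[M']\|_1 .
\end{equation}
The second step is Pisier's argument~\cite{Pis}. Integrate along the path $M\cos s+M'\sin s$ for $0\le s\le\pi/2$, and note that at each time its position and velocity are independent standard Gaussian matrices.

By the chain rule, $\mathrm d\sigma(M)[M']=\N(W+W^\dagger)$, where
\[
W=\frac1{\sqrt2}\,\E_{u,\eta'}\sum_a(M'u)_a\,(\partial_a\Psi)\Psi .
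\]
Coordinate functions on the sphere are eigenfunctions of the Laplacian with eigenvalue $-(d/2-1)$. Integration by parts therefore gives, for smooth $f$,
\[
\E[u_jf(u)]=\frac{2}{d-2}\,\E\big[\big((I-uu^{\mathsf T})\nabla f\big)_j\big].
\]
On functions of $g$ we have $\nabla_u=M^{\mathsf T}\nabla_g/\sqrt2$. Hence
\[
W=\E_{u,\eta'}\sum_{a,b}X_{ab}\,\partial_b\big((\partial_a\Psi)\Psi\big)
=\E_{u,\eta'}\Big[G+\Big(\sum_{a,b}X_{ab}\,\partial_a\partial_b\Psi\Big)\Psi\Big].
\]
By $\|\Psi\|_2\le1$, Lemma~\ref{lem:deriv} and~\eqref{eq:X}, the second term in brackets has expected trace norm at most $(32T^2/d)^{1/2}\le6T/\sqrt d$. Channels contract the trace norm, so~\eqref{eq:pisier} yields
\[
\frac{11}{80\pi}\le\E\|\N(G)\|_1+\frac{6T}{\sqrt d}.
\]
The left side exceeds $1/23$.
\end{proof}

\subsection{The code and its decoder}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Write $F=F_k(\M)$. Fix $g$ and define
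\[
\Omega=\frac1T\sum_{a,b}\kb ab_R\otimes\partial_a\Psi\,\partial_b\Psi .
\]
This operator is positive because the $\partial_a\Psi$ are Hermitian. It is block diagonal in $y$, and by Lemma~\ref{lem:deriv} its marginal on $C$ is at most $\omega$. Its blocks are thus a valid encoding in the definition of $F$.

Let $J_{ab}=\N(\partial_a\Psi\,\partial_b\Psi)/T$ and $\tau=\sum_aJ_{aa}$, so that $\Tr\tau\le1$. The block matrix $(J_{ab})$ is positive, so each $J_{ab}$ is supported on the support of $\tau$. Taking inverses on that support, set
\[
\Rec(Z)=\sum_{a,b}\Tr\big(\tau^{-1/2}J_{ba}\tau^{-1/2}Z\big)\kb ab .
\]
The adjoint of $\Rec$ sends $\kb ab$ to $\tau^{-1/2}J_{ab}\tau^{-1/2}$. It is therefore completely positive, and it sends $I$ to a projector. So $\Rec$ can be completed to a channel, which can only increase its fidelity. With $\widetilde J_{ab}=\tau^{-1/4}J_{ab}\tau^{-1/4}$ we obtain
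\begin{equation}\label{eq:petz}
F\ge\frac1d\sum_{a,b}\langle a|\Rec(J_{ab})|b\rangle=\frac1d\sum_{a,b}\|\widetilde J_{ab}\|_2^2 .
\end{equation}

H\"older's inequality gives $\|\tau^{1/4}Z\tau^{1/4}\|_1\le\|Z\|_2$. Since~\eqref{eq:petz} holds for every $g$, we may average and use~\eqref{eq:X}:
\[
\E\|\N(G)\|_1\le T\,\E\Big\|\sum_{a,b}X_{ab}\widetilde J_{ab}\Big\|_2\le T\sqrt{dF\,\E\nu}\le4T\sqrt F .
\]
Lemma~\ref{lem:key} and $F\ge1/d$ now give $1/23\le10T\sqrt F$.
\end{proof}

\section{Privacy and communication imply stability}

\subsection{Private learning implies stability}

\begin{lemma}[Subsampling]\label{lem:sub}
Let $S\mapsto\Xi_S$ be $(1,\delta)$-private on $m$ examples. Let $t>m$ and $q=m/t$. Given $t$ examples, let $\bar\Xi$ be the average of $\Xi_S$ over all ordered $m$-tuples of distinct indices, and let $\bar\Xi^{(i)}$ be the average over tuples avoiding $i$. Then:
\begin{enumerate}
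\item $\Tr(P\bar\Xi)\le e\Tr(P\bar\Xi^{(i)})+\delta$ for every effect $P$.
\item Changing one example moves $\bar\Xi^{1/2}$ by at most $(16q\delta+64q^2)^{1/2}$ in $\|\cdot\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bar\Xi=(1-q)\bar\Xi^{(i)}+q\Xi'$, where $\Xi'$ averages over tuples containing $i$. Replacing $i$ by a uniformly random unused index turns a uniform such tuple into a uniform tuple avoiding $i$. So $\Tr(P\Xi')\le e\Tr(P\bar\Xi^{(i)})+\delta$, which implies item 1.

Fix a measurement, and let $p,p_0,p_1$ be its outcome distributions on $\bar\Xi,\bar\Xi^{(i)},\Xi'$. Put $p_1'=\min\{p_1,ep_0\}$. Then $p_1-p_1'$ has mass at most $\delta$, and $|p_1'-p_0|\le2p_0$. Pointwise,
\[
|\sqrt p-\sqrt{p_0}|\le\sqrt{q(p_1-p_1')}+2q\sqrt{p_0}.
\]
Hence $\|\sqrt p-\sqrt{p_0}\|^2\le2q\delta+8q^2$.

For states $\rho,\sigma$, some measurement attains the root fidelity $f=\|\sqrt\rho\sqrt\sigma\|_1$~\cite{FC}. Also $\Tr\sqrt\rho\sqrt\sigma\ge f^2$ by H\"older's inequality, so $\|\sqrt\rho-\sqrt\sigma\|_2^2\le2(2-2f)$. For $\rho=\bar\Xi$ and $\sigma=\bar\Xi^{(i)}$ this is at most $4q\delta+16q^2$. Item 2 follows from the triangle inequality, because $\bar\Xi^{(i)}$ does not depend on example $i$.
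\end{proof}

We turn an observation $w_i$ into an \emph{ideal example} as follows. Draw a projector $\Pi_i$ onto a uniform $d/2$-dimensional subspace containing $w_i$, and output $(\Pi_i,3/4)$ or $(I-\Pi_i,1/4)$ with equal probability. This does not require knowing $g$.

\begin{lemma}\label{lem:ideal}
If $d$ is sufficiently large and $m\le\sqrt d$, every learner run on $m$ ideal examples has advantage at least $0.29$.
\end{lemma}
\begin{proof}
For the target $\hat g$, let $\mathcal D$ output $\Pi$ or $I-\Pi$ with equal probability, where $\Pi\sim\mu_g$. Let the feedback round to $1/4$ or $3/4$ whenever the true value is within $\alpha/5$ of that number, and be exact otherwise. By~\eqref{eq:conc} and Chebyshev's inequality, the resulting sample agrees with the ideal one except with probability $O(m/d)$. The expected error on ideal examples is thus at most $\alpha+O(d^{-1/2})$. By~\eqref{eq:conc} again, the advantage is at least $\frac12-2\alpha-O(d^{-1/2})$.
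\end{proof}

\begin{theorem}[Private learning implies error correction]\label{thm:private}
If a memory $\M$ of size $n$ supports a weakly private learner for $k$-qubit states with $m$ examples, then $F_k(\M)=\Omega((m+n)^{-4})$.
\end{theorem}
\begin{proof}
Since $F_k\ge1/d$, we may assume that $d$ is large and $m\le\sqrt d$. Let $\lambda=100n$, and let $t$ be a sufficiently large constant times $(m+n)^2$, rounded up. We construct a $2t$-stable learner with the given predictor. Theorem~\ref{thm:code} then finishes the proof.

Turn the first $t$ observations into ideal examples. Let $\bar p$ be the subsampled average of the classical marginal $p_S$, as in Lemma~\ref{lem:sub}. Turn the other $t$ observations into projectors $\Pi_i\sim\mu_g$. For each $y$, let $\gamma_y$ be the output of $\MEA_\lambda$ on these projectors with the loss
\[
\ell(\xi,\Pi)=-\Tr\big(\Delta(y,\Pi)\N(\xi)\big).
\]
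The new hypothesis is $\Xi=\sum_y\bar p(y)\kb yy\otimes\gamma_y$.

\emph{Advantage.} Let $a(g,y)$ be the maximum of $\E_{\Pi\sim\mu_g}\Tr(\Delta(y,\Pi)\N(\xi))$ over admissible $\xi$. For a sample $S$ of $m$ ideal examples, Lemma~\ref{lem:ideal} gives
\[
\E\sum_y\bar p(y)a(g,y)=\E\sum_yp_S(y)a(g,y)\ge0.29 .
\]
Given $g$, the states $\gamma_y$ are independent of $\bar p$. By Lemma~\ref{lem:mea}, the advantage of $\Xi$ is at least $0.29-2n/\lambda-2\lambda/t\ge1/5$.

\emph{Variance.} We have $\sqrt\Xi=\sum_y\sqrt{\bar p(y)}\,\kb yy\otimes\sqrt{\gamma_y}$. Changing an example in the first half moves $\sqrt\Xi$ exactly as far as it moves $\sqrt{\bar p}$, and Lemma~\ref{lem:sub} bounds this distance. Changing one in the second half moves $\sqrt\Xi$ by at most $2\lambda/t$, by Lemma~\ref{lem:mea} and~\eqref{eq:pinsker}. Apply Efron--Stein given $g$, with $\delta=10^{-5}/m$. The variance is at most
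\[
8m\delta+\frac{32m^2}t+\frac{2\lambda^2}t\le2^{-10}.\qedhere
\]
\end{proof}

\subsection{One-way communication implies stability}

\begin{theorem}\label{thm:comm}
If a memory $\M$ of size $n$ supports a protocol for $\VSP_k$, then $F_k(\M)=\Omega(n^{-2})$.
\end{theorem}
\begin{proof}
Again we may assume that $d$ is large. Let $\mathcal K_0$ be the closure of $\{(\xi_\phi,\phi):\|\phi\|=1\}$, and let $\mathcal K$ be its convex hull. For a unit vector $\phi$, let $(\gamma_\phi,\theta_\phi)$ maximize $H(\xi)-\lambda\|\theta-\phi\|^2$ over $(\xi,\theta)\in\mathcal K$. Here $\lambda$ is a large constant times $n$.

\emph{The new encoding is Lipschitz.} Use Lemma~\ref{lem:opt} for the objective at $\phi$, and strong concavity in $\theta$ for the objective at $\phi'$. Adding the two inequalities gives
\begin{equation}\label{eq:lip}
D(\gamma_{\phi'}\|\gamma_\phi)\le2\lambda\langle\theta_\phi-\theta_{\phi'},\phi-\phi'\rangle-\lambda\|\theta_\phi-\theta_{\phi'}\|^2\le\lambda\|\phi-\phi'\|^2 .
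\end{equation}

\emph{It is still correct.} Comparison with $(\xi_\phi,\phi)$ shows that $\|\theta_\phi-\phi\|^2\le2n/\lambda$. Write $(\gamma_\phi,\theta_\phi)$ as an average of points $(\xi',\phi')\in\mathcal K_0$. Then
\[
\E\|\phi'-\phi\|^2=2\langle\phi-\theta_\phi,\phi\rangle\le2\sqrt{2n/\lambda}.
\]
Suppose that $\langle\phi|\Pi|\phi\rangle\ge0.72$. If $\|\phi'-\phi\|\le0.02$, then $\langle\phi'|\Pi|\phi'\rangle>2/3$, and hence $\Tr(\Delta(\Pi)\N(\xi'))\ge1/4$. By Markov's inequality and our choice of $\lambda$, we get $\Tr(\Delta(\Pi)\N(\gamma_\phi))\ge0.24$.

\emph{The stable learner.} Let $\phi$ be the normalized mean of $T$ observations, and output $\gamma_\phi$. We have
\[
\E\|\phi-\hat g\|^2\le\frac{4d}T\,\E\|g\|^{-2}=\frac{4d}{T(d-2)}\le\frac8T .
\]
By~\eqref{eq:pinsker} and~\eqref{eq:lip}, the variance is at most $\E\|\sqrt{\gamma_\phi}-\sqrt{\gamma_{\hat g}}\|_2^2\le8\lambda/T$. For a suitable $T=O(n)$ this is at most $2^{-10}$. Moreover, by~\eqref{eq:conc}, $\langle\phi|\Pi|\phi\rangle\ge0.72$ with probability at least $0.99$. The advantage is then at least $0.99\cdot0.24-0.01>1/5$. Apply Theorem~\ref{thm:code}.
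\end{proof}

\section{Error correction implies private learning}

\subsection{A private learner}

\begin{lemma}\label{lem:learner}
Let $\eps,\delta\in(0,1]$ and $t\ge1$. Suppose that $m\ge c\,k\sqrt{t/(\eps\delta)}$ for a sufficiently large constant $c$. There is a map $S\mapsto\gamma_S$ to $k$-qubit states such that $\gamma_S^{\otimes t}$ is $(\eps,\delta)$-private and $\E|\Tr(E\gamma_S)-\Tr(E\rho)|\le3\alpha/5$ for all $\rho,\mathcal D,\widehat c$.
\end{lemma}
\begin{proof}
Run $\MEA_\lambda$ on $k$ noiseless qubits, with $\lambda=20k/\alpha$ and loss $|\Tr(E\xi)-\widehat c(E)|$. By Lemma~\ref{lem:mea}, the expected error is at most $2\alpha/5+2k/\lambda+2\lambda/m\le3\alpha/5$.

On neighbouring samples, the relative entropy between the $t$-fold outputs is at most $\kappa=t(2\lambda/m)^2$. Let an effect have probabilities $p$ and $p'$ on them. Data processing and~\eqref{eq:pinsker} give $(\sqrt p-\sqrt{p'})^2\le\kappa$. Therefore $p\le(1+\eps)p'+(1+1/\eps)\kappa\le e^\eps p'+\delta$.
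\end{proof}

\begin{theorem}\label{thm:upper}
Let $\N$ be a plain channel and $F=F_k(\N)$. For some $t=O(F^{-2})$, the memory $\N^{\otimes t}$ supports an $(\eps,\delta)$-private learner with $O(k/(F\sqrt{\eps\delta}))$ examples, for all $\eps,\delta\in(0,1]$. It supports a fully private learner with $O(k^2/F^2)$ examples. Together with $O(tk^2)$ classical bits, it supports a protocol for $\VSP_k$.
\end{theorem}
\begin{proof}
Teleport a $k$-qubit state using the optimal state generated through $\N$. The sender's Bell measurement can be done immediately and its outcome stored classically. The resulting channel has entanglement fidelity $F$~\cite{HHH}. Conjugate it by a uniformly random Clifford unitary, whose $O(k^2)$-bit description is also stored. The channel becomes
\[
\gamma\mapsto\mu\gamma+(1-\mu)I/d,\qquad\mu=\frac{d^2F-1}{d^2-1}\ge\frac F2 .
\]
Send $t$ copies of the state $\gamma_S$ from Lemma~\ref{lem:learner} in this way. The hypothesis is a fixed channel applied to $\gamma_S^{\otimes t}$, so it is private. The choice $\eps=1$, $\delta=10^{-5}/m$ is allowed for some $m=O(tk^2)$.

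The predictor measures $E$ on each recovered copy and forms an unbiased estimate of $\Tr(E\gamma_S)$, with standard deviation at most $1/(F\sqrt t)$. It clips the estimate to $[0,1]$ and accepts with that probability. For a suitable $t=O(F^{-2})$, this adds error at most $2\alpha/5$. For $\VSP_k$, send $\kb\phi\phi$ in place of $\gamma_S$ and note that $2\alpha/5<1/24$.
\end{proof}

\subsection{Error correction does not imply privacy with negligible $\delta$}

\begin{theorem}\label{thm:delta}
With any memory, a learner for $k$-qubit states whose whole hypothesis is $(1,\delta)$-private needs $m=\Omega(\min\{2^k,1/\delta\}^{1/6})$ examples.
\end{theorem}
\begin{proof}
We may assume that $d$ is large, $m\le\sqrt d$ and $\delta\le10^{-5}/m$, as otherwise the claim is immediate. Let $\Xi$ be the subsampled hypothesis of Lemma~\ref{lem:sub} on $T$ ideal examples, and let $\Xi^{(i)}$ be its version avoiding example $i$. By Efron--Stein the variance is at most $8m\delta+32m^2/T$. With Lemma~\ref{lem:ideal}, this gives a $T$-stable learner for some $T=O(m^2)$. We now bound the matrix $G$ of Lemma~\ref{lem:key} directly.

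Fix $i$. By Lemma~\ref{lem:sub}, $\Xi\preceq e\Xi^{(i)}+\Lambda$, where $\Lambda$ is the positive part of $\Xi-e\Xi^{(i)}$ and $\Tr\Lambda\le\delta$. Recall that $U^\dagger U\preceq V^\dagger V$ implies $U=KV$ for a contraction $K$. Taking for $V$ the block column with entries $\sqrt{e\Xi^{(i)}}$ and $\sqrt\Lambda$, we get contractions $K,K'$ with
\[
\sqrt\Xi=K\sqrt{e\Xi^{(i)}}+K'\sqrt\Lambda .
\]
Let $\E_i$ average over the $i$th observation and its seed. Then
\[
\E_i\big[(\eta_i)_b\sqrt\Xi\big]=K_b\sqrt{e\Xi^{(i)}}+L_b,
\]
where $K_b=\E_i[(\eta_i)_bK]$ and $L_b=\E_i[(\eta_i)_bK'\sqrt\Lambda]$. Bessel's inequality gives $\sum_bK_bK_b^\dagger\preceq I$ and $\sum_b\|L_b\|_2^2\le\delta$.

Put $Z_b=\sum_aX_{ab}\partial_a\Psi$, so that $G=\sum_bZ_b\,\partial_b\Psi$. Lemma~\ref{lem:deriv} gives $\sum_a\|\partial_a\Psi\|_2^2\le T$, so~\eqref{eq:X} implies
\[
\E_{M'}\Big\|\sum_bZ_bK_b\Big\|_2^2\le\nu T,\qquad\E_{M'}\sum_b\|Z_b\|_2^2\le d\nu T .
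\]
By~\eqref{eq:score}, $\partial_b\Psi=\sum_i\E[(\eta_i)_b\sqrt\Xi\mid g]$. Summing over $i$ and using Cauchy--Schwarz, we find
\[
\E\|G\|_1\le T\big(\sqrt{eT\,\E\nu}+\sqrt{dT\delta\,\E\nu}\big)\le4T^{3/2}\big(\sqrt{e/d}+\sqrt\delta\big).
\]
Lemma~\ref{lem:key} now yields $m^3(d^{-1/2}+\delta^{1/2})=\Omega(1)$.
\end{proof}

\section{Applications of our results}\label{sec:app}

We now consider $n$ cells, each a use of a fixed channel. Such a memory has size $O(n)$.

\subsection{Quantum capacity is the threshold for private learning}

We first record a form of the blowing-up argument of~\cite{BT}. Let a channel $\N_0$ have Stinespring isometry $V:A\to BZ$. Let $P_i=VV^\dagger$ on cell $i$, and let $P=\prod_iP_i$. For an operator $O$ on $B^nZ^n$, define
\[
\|O\|_\pi=\min\Big\{\sum_j\|U_j\|\,\|U_j'\|:\ O=\sum_jU_j\otimes U_j'\Big\},
\]
where $U_j$ acts on $B^n$ and $U_j'$ on $Z^n$. This norm is submultiplicative. Fix a constant $\kappa\ge1$ bounding $\|I-P_i\|_\pi$ and $\|I-2P_i\|_\pi$.

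Call a vector $\Theta$ on $RB^nZ^n$ \emph{decoupled} if $\Tr_{B^n}\kb\Theta\Theta\preceq(I_R/d)\otimes\tau$ for some state $\tau$. Decoupled vectors form a convex set, which is closed under product contractions $U\otimes U'$.

For a decoder $\Rec$, put $\Phi_\Rec=(\id\otimes\Rec^\dagger)(\kb\Phi\Phi)$. Then $\Phi_\Rec\psi$ is decoupled for every unit vector $\psi$. Indeed, if $U$ dilates $\Rec$, this vector has the form $U^\dagger(|\Phi\rangle\otimes\chi)$ with $\|\chi\|\le1$.

\begin{lemma}\label{lem:blow}
Let $\Theta$ be decoupled, with $\|P\Theta\|\ge F>0$ and $\|(P-\widetilde P)\Theta\|\le F/(2k)$. Then
\[
k\le nQ(\N_0)+2\log(\|\widetilde P\|_\pi/F)+6 .
\]
\end{lemma}
\begin{proof}
The vector $\widetilde P\Theta/\|\widetilde P\|_\pi$ is decoupled, and $\|\widetilde P\Theta\|\ge F/2$. After normalization, $\widetilde P\Theta$ therefore has marginal at most $(2\|\widetilde P\|_\pi/F)^2(I/d)\otimes\tau$ on $RZ^n$. Hence it satisfies $H(R|Z^n)\ge k-2\log(2\|\widetilde P\|_\pi/F)$.

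The normalized vectors $P\Theta$ and $\widetilde P\Theta$ are within distance $1/k$. By the Alicki--Fannes--Winter inequality~\cite{Win16}, their conditional entropies differ by at most $\frac2k\log d+2=4$. The normalized vector $P\Theta$ is a pure output of $V^{\otimes n}$, so it has $H(R|Z^n)=-H(R|B^n)\le nQ(\N_0)$.
\end{proof}

\begin{theorem}\label{thm:capacity}
Fix a channel $\N$ and a rate $r>0$. Let the memory be $\N^{\otimes n}$ with $n=\lceil k/r\rceil$, and let $k$ be large.
\begin{enumerate}
\item If $r<Q(\N)$, there is an $(\eps,\delta)$-private learner with $O(k/\sqrt{\eps\delta})$ examples for all $\eps,\delta\in(0,1]$, a fully private learner with $O(k^2)$ examples, and a protocol for $\VSP_k$. None of them uses classical bits.
\item If $r>Q(\N)$, every weakly private learner needs $2^{\Omega(k)}$ examples. Every protocol for $\VSP_k$ needs $2^{\Omega(k)}$ additional classical bits.
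\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, encode $\phi$, or one copy of the state from Lemma~\ref{lem:learner}, in a code with vanishing error. The predictor decodes and measures $E$.

For item 2, by Theorems~\ref{thm:private} and~\ref{thm:comm} it suffices to show that $F=F_k(\N^{\otimes n})$ is $2^{-\Omega(n)}$. This is the strong converse of~\cite{CT,BT}, and here is a derivation. Take $\N_0=\N$. Let $\psi=P\psi$ be the purified output of an optimal code with decoder $\Rec$, and let $\Theta=\Phi_\Rec\psi$. Then $\|P\Theta\|\ge\langle\psi|\Theta\rangle=F$.

Suppose that $F\ge2^{-cn}$. By~\cite{BCWZ}, NOR on $n$ bits has a uniform $\gamma$-approximating polynomial of degree $O(\sqrt{n\log(1/\gamma)})$ for $\gamma\le1/2$. For $\gamma=F/(2k)$ and large $n$, the degree is $j=O(\sqrt c\,n)$. By Parseval's identity, its Fourier coefficients have $\ell_1$-norm at most $2\binom n{\le j}^{1/2}$. Evaluating the polynomial on the commuting projectors $I-P_i$ gives an operator $\widetilde P$ with
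\[
\|P-\widetilde P\|\le\gamma,\qquad\|\widetilde P\|_\pi\le2\kappa^j\tbinom n{\le j}^{1/2}.
\]
Lemma~\ref{lem:blow} gives $r\le Q(\N)+O(\sqrt c\log(1/c))+o(1)$. This is false for a sufficiently small constant $c>0$.
\end{proof}

\subsection{Memories of zero capacity}

Additional noise lets us use a polynomial whose degree does not depend on $n$.

\begin{lemma}\label{lem:noisy}
Let $\N(\rho)=\theta\N_0(\rho)+(1-\theta)\tau_0$, where $0<\theta<1$ and $\tau_0$ is a fixed state. Then $F=F_k(\N^{\otimes n})$ satisfies
\[
k\le nQ(\N_0)+O\big(\log(2n)\log(2k/F)\big).
\]
\end{lemma}
\begin{proof}
Take an optimal code for $\N^{\otimes n}$, and let $\psi$ be its input after $V^{\otimes n}$. Let $J\subseteq[n]$ contain each cell independently with probability $\theta$. Let $\Rec_J$ replace the cells outside $J$ by $\tau_0$ and then decode. The vector $\Theta=\E_J\Phi_{\Rec_J}\psi$ is decoupled, and $\|P\Theta\|\ge\langle\psi|\Theta\rangle=F$.

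For $L\subseteq[n]$, let $P^L=\prod_{i\in L}(I-P_i)\prod_{i\notin L}P_i$. These orthogonal projectors sum to $I$. The operator $\Phi_{\Rec_J}$ acts trivially on cells outside $J$, so $P^L\Phi_{\Rec_J}\psi=0$ unless $L\subseteq J$. Cauchy--Schwarz gives $\|P^L\Theta\|^2\le\theta^{|L|}\E_J\|P^L\Phi_{\Rec_J}\psi\|^2$. Summing over $L$,
\begin{equation}\label{eq:tail}
\sum_L\theta^{-|L|}\|P^L\Theta\|^2\le1 .
\end{equation}

Put $s=\sqrt\theta$, and for complex $|z|<1/s$ define
\[
x(z)=\frac{1-z/s}{1-sz},\qquad
W(z)=\prod_i\big(I+(x(z)-1)(I-P_i)\big)=\sum_Lx(z)^{|L|}P^L=\sum_{l\ge0}W_lz^l .
\]
Then $W(s)=P$. For $|z|\le1$ we have $|x(z)|\le1/s$, so $\|W(z)\Theta\|\le1$ by~\eqref{eq:tail}. Cauchy's estimate gives $\|W_l\Theta\|\le1$.

For $|z|\le1$ we also have $|x(z)-1|\le2|z|/s$. On the circle $|z|=s/(2\kappa n)$ this gives $\|W(z)\|_\pi\le(1+1/n)^n\le e$. Hence $\|W_l\|_\pi\le e(2\kappa n/s)^l$.

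The truncation $\widetilde P=\sum_{l\le j}s^lW_l$ therefore satisfies
\[
\|(P-\widetilde P)\Theta\|\le\frac{s^{j+1}}{1-s},\qquad\|\widetilde P\|_\pi\le2e(2\kappa n)^j .
\]
Apply Lemma~\ref{lem:blow} with a suitable $j=O(\log(2k/F))$.
\end{proof}

\begin{theorem}\label{thm:zero}
Let $\N$ be as in Lemma~\ref{lem:noisy}, with $Q(\N_0)=0$. Every weakly private learner with $n$ cells and $m$ examples has $m+n\ge2^{\Omega(\sqrt k)}$. For an erasure channel with survival probability $0<p<1/2$, this bound applies, and a fully private learner achieves $m+n\le2^{O(\sqrt k)}$. Both bounds also hold for $\VSP_k$, with $m$ the number of classical bits.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:private} and~\ref{thm:comm} give $F=\Omega((m+n)^{-4})$. Lemma~\ref{lem:noisy} then gives $k=O(\log^2(k(m+n)))$, which proves the lower bound. For erasure noise take $\theta=2p$, and let $\N_0$ have survival probability $1/2$. This channel has zero capacity~\cite{BDS}.

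For the upper bound, put $j=\lceil\sqrt k\rceil$. Encode $j$ qubits in $2^j$ cells by sending $|a\rangle$ to the string with a single $1$ in position $a$. If the set $J$ of cells survives, the decoder maps an excitation at $a\in J$ back to $|a\rangle$. The fidelity is at least $\E(|J|/2^j)^2\ge p^2$. Thus $j$ such blocks give $F_k\ge p^{2j}$ with $j2^j$ cells. Apply Theorem~\ref{thm:upper}.
\end{proof}

The lower bound also covers every depolarizing channel that is strictly noisier than one of zero capacity.

\subsection{Bound entanglement and superactivation}

A channel is \emph{PPT} if composing it with transposition gives a completely positive map. Classical channels are PPT, and so are tensor products of PPT channels. For a shared state $\varrho$ on $A_0B_0$, let $E_N(\varrho)=\log\|\varrho^{\mathsf T_{B_0}}\|_1$ be its logarithmic negativity. It vanishes on PPT states and equals $j$ on $j$ EPR pairs.

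\begin{theorem}\label{thm:ppt}
Let a memory of size $n$ consist of a PPT channel and a shared state $\varrho$ of any finite dimension. A protocol for $\VSP_k$ requires $n=\Omega(2^{(k-E_N(\varrho))/2})$. A weakly private learner requires $m+n=\Omega(2^{(k-E_N(\varrho))/4})$. The constants do not depend on the channel or on $\varrho$.
\end{theorem}
\begin{proof}
We use the standard fidelity bound for PPT operations~\cite{Rai}. Any family $(\Omega_y)$ in the definition of $F_k$ comes from an instrument on $A_0$. Let $\sigma$ be the final state on $RR'$. Compose the PPT channel with transposition, and conjugate each decoder by transposition. This expresses $\sigma^{\mathsf T_{R'}}$ as a channel applied to $\varrho^{\mathsf T_{B_0}}$. So $\|\sigma^{\mathsf T_{R'}}\|_1\le2^{E_N(\varrho)}$.

The partial transpose of $\kb\Phi\Phi$ has norm $1/d$. Hence $F_k\le2^{E_N(\varrho)-k}$. Apply Theorems~\ref{thm:comm} and~\ref{thm:private}.
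\end{proof}

For PPT states the communication bound is tight, since Raz's protocol uses $O(2^{k/2})$ bits and shared randomness~\cite{Raz,GS}. With $k$ EPR pairs, teleportation solves $\VSP_k$ with $2k$ bits.

\begin{corollary}[Superactivation]\label{cor:super}
There are channels $\N_1,\N_2$ with the following property. A weakly private learner using $n$ cells of one kind needs $m+n\ge2^{\Omega(k)}$ for $\N_1$, and $m+n\ge2^{\Omega(\sqrt k)}$ for $\N_2$. With $O(k)$ cells of each kind, there is a fully private learner with $O(k^2)$ examples. The same lower bounds hold for $\VSP_k$, with $m$ counting classical bits, while $O(k)$ cells of each kind solve it.
\end{corollary}
\begin{proof}
Smith and Yard~\cite{SY} give a PPT channel $\N_1$ whose tensor product with a finite-dimensional erasure channel of survival probability $1/2$ has positive coherent information. By continuity, it remains positive at some survival probability $p<1/2$. Let $\N_2$ be that erasure channel, so that $Q(\N_1\otimes\N_2)>0$. Apply Theorem~\ref{thm:ppt} to $\N_1$, Theorem~\ref{thm:zero} to $\N_2$, and Theorem~\ref{thm:capacity} to $\N_1\otimes\N_2$.
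\end{proof}

\end{document}
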